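# The Price of Order by Rounding: One Floor and One Square

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax router can prefer the later of two identical writes only through a positional term in its logits. Bruce (2026) determined how many pairs of positions such a term can order, for one query, when "ordered" means that the later write receives at least $r>1$ times the earlier one's weight. With positional range $B$, the largest ordered fraction tends to $K/(K+1)$, where $K=\lfloor B/\ln r\rfloor$. In mean field, with every position kept retrievable, it tends to the value of a quadratic program set by the router's margin. The original proof uses a partial order, its longest chains, Mirsky's antichain partition and the Karush–Kuhn–Tucker conditions in infinitely many variables. We prove the full statement in two elementary steps. Rounding the positional terms down to multiples of $\ln r$ reduces the problem to staircases, and expanding one square identifies the best staircase. The only theorem we invoke is the intermediate value theorem. The same argument bounds the mean-field optimum on both sides at every finite length.

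## 1 Introduction: order is a question about a histogram

Bruce (2026) organizes a design space of routing machines around two results. The law of sums follows by direct calculation from its definitions, and we do not revisit it. The price of order (Proposition 11 there) is an extremal theorem over all positional terms, and we take it as the main theorem. We know of no proof other than the original.

That proof treats the ordered pairs as a partial order. It assigns each position the length of the longest chain ending there, which gives the antichain partition of Mirsky (1971), and then compares these lengths with the positional terms. The resulting optimization is solved through its Karush–Kuhn–Tucker (KKT) conditions. A separate tail estimate shows that the optimum is below one.

The partial order is unnecessary, because the positional terms are real numbers and can be put in bins of width $\ln r$. No pair inside a bin is ordered, and a staircase with the same bin counts orders every other pair at no greater cost. So only the histogram matters. The best histogram can then be written down and checked in one line.

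Both devices are classical. Cutting a set into pieces of small diameter is the standard pigeonhole argument for distance problems; Dumitrescu & Lángi (2026, §5) give a recent instance. Minimizing a squared density under moment constraints goes back at least to Hodges & Lehmann (1956) and Weiss (1956). Our Lemma 3 is a discrete version of the Hodges–Lehmann problem, and its inequality is the usual Pythagorean one for a projection. Bercher (2011) and Kumar & Sundaresan (2015) use related inequalities to identify Rényi entropy maximizers. The theorem, the staircase and the form of the optimum are Bruce's. What we add is the shorter route to them.

**Contributions.**

- A reduction to staircases by the floor function, which serves both the range bound and the mean-field margin bound (Section 3).
- A direct certificate for the optimal block sizes. It gives existence, uniqueness, the truncated form and an optimum below one together (Section 4).
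- Finite-length bounds on the mean-field optimum and a stability estimate, both read off the same proof (Corollary 4).

All proofs are in Appendix A. They use no lemma from the source and none of the works cited above.

## 2 The price of order has four parts

Fix a query, a ratio $r>1$ and $n\ge2$ positions. The key at position $j$ has logit $\tau c_j+b_j$, where $c_j$ is its content score and $b=(b_1,\dots,b_n)\in\mathbb R^n$ is the *positional term*. Identical writes at positions $i<j$ have equal content scores and a common normalizer, so their weight ratio is $e^{b_j-b_i}$. We therefore call the pair *ordered* when

$$b_j-b_i\ge\ln r .$$

The *ordered fraction* is the number of ordered pairs divided by $\binom n2$. A positional term has two costs:

$$\operatorname{range}(b)=\max b-\min b,\qquad \operatorname{load}(b)=\frac1n\sum_{j=1}^n e^{\,b_j-\min b}.$$

**Staircases.** Take nonnegative integers $n_0,n_1,\dots$ with sum $n$ and $n_0\ge1$. Their *staircase* gives the value $0$ to the first $n_0$ positions, $\ln r$ to the next $n_1$, $2\ln r$ to the next $n_2$, and so on. It orders exactly the pairs that lie in different blocks, and there are $\frac12(n^2-\sum_k n_k^2)$ of these. In terms of the shares $f_k=n_k/n$, a staircase has

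$$\text{ordered fraction}=\frac n{n-1}\Big(1-\sum_k f_k^2\Big),\qquad \operatorname{load}=\sum_k f_kr^k. \tag{1}$$

The Turán number $t(n,h)$ counts the pairs that lie in different parts when $n$ objects are split into $h$ parts as evenly as possible (Turán, 1941). We use only this definition.

**Mean field.** As in the source, a target with content score $c_t$ competes against $n$ background keys, one at each position. Their content scores are exchangeable, with $m=\mathbb E e^{\tau c}<\infty$. *Mean field* means that the background sum is replaced by its expectation $m\sum_je^{b_j}$. A position is *retrievable* if a target placed there receives at least half the mass. The *margin* is

$$\Delta=\tau c_t-\ln m-\ln n .$$

**Theorem 1 (The price of order; Bruce, 2026, Proposition 11).**

*(a) Range.* Let $B\ge0$ and $K=\lfloor B/\ln r\rfloor$. Among positional terms of range at most $B$, the largest number of ordered pairs is $t(n,K+1)$. The staircase with $K+1$ blocks of sizes as even as possible attains it. The largest ordered fraction tends to $K/(K+1)$ as $n\to\infty$, so a limiting fraction $\phi\in[0,1)$ requires $B\ge\lceil\phi/(1-\phi)\rceil\ln r$.

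*(b) Shape.* In the continuum limit, with positions $s$ uniform on $[0,1]$, the linear term $b=\lambda s$ with $\lambda>0$ orders the fraction $(1-\ln r/\lambda)_+^2$. As $\lambda\to\infty$, its unordered fraction is asymptotic to $2\ln r/\lambda$. That of the best staircase of range at most $\lambda$ is asymptotic to $\ln r/\lambda$.

*(c) Margin.* In mean field, all positions are retrievable if and only if $\operatorname{load}(b)\le e^\Delta$. This is possible exactly when $\Delta\ge0$. For fixed $\Delta\ge0$, the largest ordered fraction $F_n(\Delta)$ under this constraint tends, as $n\to\infty$, to

$$F^*(\Delta)=\max\Big\{1-\sum_{k\ge0}f_k^2\;:\;f_k\ge0,\ \ \sum_kf_k=1,\ \ \sum_kf_kr^k\le e^\Delta\Big\}.$$

The maximum is attained at a unique point, of the form $f_k=(\mu-\nu r^k)_+$ with $\nu>0$. Staircases whose shares tend to this point attain the limit. At $\Delta=0$ no pair can be ordered, and $F^*(\Delta)<1$ for every finite $\Delta\ge0$.

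*(d) Hard machines.* Comparing timestamps, or overwriting on each write, orders every pair and uses none of the margin.

Parts (b) and (d) are immediate. The work lies in (a) and (c), which quantify over every $b\in\mathbb R^n$.

## 3 Rounding down loses no order

Define the *level* of position $j$ by

$$\ell_j=\Big\lfloor\frac{b_j-\min b}{\ln r}\Big\rfloor ,$$

and let $n_k$ be the number of positions on level $k$.

**Lemma 2 (Rounding).** The staircase with block sizes $n_0,n_1,\dots$ orders at least as many pairs as $b$. Its range and its load are at most those of $b$.

Two positions on one level are too close to be ordered, and rounding down cannot raise either cost. That is the whole argument (Appendix A.1). By (1), what remains is to minimize a sum of squares. A range budget allows $K+1$ blocks, and even blocks are best. A load budget makes each higher block more expensive, which is the case we treat next.

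## 4 One square certifies the best staircase

The optimal share of a block is proportional to the amount by which its cost $r^k$ falls short of a threshold $\theta$.

**Lemma 3 (The certificate).** For every $M\ge1$ there is a $\theta\ge r$ such that the probability vector

$$g_k=\frac{(\theta-r^k)_+}{Z},\qquad Z=\sum_{k\ge0}(\theta-r^k)_+ ,$$

satisfies $\sum_kg_kr^k=M$. For this vector, $\sum_kg_k^2=(\theta-M)/Z$. Every probability vector $f=(f_k)_{k\ge0}$ with $\sum_kf_kr^k\le M$ satisfies

$$\sum_kf_k^2\ \ge\ \sum_kg_k^2+\sum_k(f_k-g_k)^2. \tag{2}$$

With $M=e^\Delta$, inequality (2) says that $g$ is the unique maximizer in Theorem 1(c). The optimum is below one because $g_0>0$. Only finitely many $g_k$ are nonzero, so turning $g$ into integer block sizes is easy, and the error is explicit.

**Corollary 4 (Finite lengths).** In the mean-field setting of Theorem 1(c), let $\Delta\ge0$ and $n\ge2$. Take $\theta$, $Z$ and $g$ from Lemma 3 with $M=e^\Delta$, and let $h$ be the number of nonzero $g_k$. Then

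$$F^*(\Delta)=1-\frac{\theta-e^\Delta}{Z},\qquad F^*(\Delta)-\frac{2(h-1)}n\ \le\ F_n(\Delta)\ \le\ \frac n{n-1}F^*(\Delta).$$

If a positional term of load at most $e^\Delta$ has ordered fraction $\phi$, its level shares $f_k=n_k/n$ satisfy

$$\sum_k(f_k-g_k)^2\le F^*(\Delta)-\Big(1-\frac1n\Big)\phi .$$

**A check against the source.** Between consecutive powers of $r$, the condition $\sum_k(\theta-r^k)_+(r^k-M)=0$ is a linear equation in $\theta$. Table 1 solves it for the two margins in Table 5 of Bruce (2026). Both the optimal values and the numbers of steps agree.

| $\Delta$ | $\theta$ | $h$ | $F^*(\Delta)$ | Bounds on $F_{1024}(\Delta)$ | Reported $F^*$ and steps |
|---|---|---|---|---|---|
| 2.68 | 112.5 | 3 | 0.603 | [0.598, 0.604] | 0.60, 3 |
| 11.52 | $4.944\times10^6$ | 8 | 0.858 | [0.844, 0.860] | 0.86, 8 |

Table 1: Corollary 4 at $r=9$, with the printed margins taken as exact. These are evaluations of a formula, not measurements.

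## 5 The shorter proof keeps the whole theorem

Table 2 compares the two arguments. Our only added steps are choosing $\theta$ and rounding the block sizes, and both settle points that the original leaves implicit.

| Step | Bruce (2026) | Here |
|---|---|---|
| Levels with no ordered pair inside | Transitivity, longest chains, Mirsky's partition | The floor function |
| Levels cost no more than $b$ | Increments summed along a chain | $\lfloor x\rfloor\le x$ |
| Form of the optimum | KKT conditions in infinitely many variables | Inequality (2) |
| $F^*(\Delta)<1$ | A tail estimate | $g_0>0$ |
| Existence of the optimum | Implicit | The root $\theta$ |
| Integer block sizes | Implicit | Rounding down, with an error bound |

Table 2: The steps behind parts (a) and (c) of Theorem 1.

**Limits.** The scope is that of the source. The theorem concerns one query, identical content scores and an additive positional term under a shared normalizer. Part (c) and Corollary 4 interpret the load as a retrieval constraint only in mean field. They do not control fluctuations of the background sum, and they make no claim about trained models.

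## Use of AI tools

This paper was written by an AI system. The proofs have not been formally verified, and Table 1 was calculated without software.

## References

J.-F. Bercher. Escort entropies and divergences and related canonical distribution. arXiv:1109.3311, 2011.

Neil D. B. Bruce. Beyond transformers: Sums, maxima and the price of order. Manuscript, University of Guelph, 2026.

Adrian Dumitrescu and Zsolt Lángi. Avoiding distances. arXiv:2610.24803, 2026.

J. L. Hodges, Jr. and E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics*, 27(2):324–335, 1956.

M. Ashok Kumar and Rajesh Sundaresan. Minimization problems based on relative $\alpha$-entropy I: Forward projection. *IEEE Transactions on Information Theory*, 61(9), 2015. arXiv:1410.2346.

L. Mirsky. A dual of Dilworth's decomposition theorem. *The American Mathematical Monthly*, 78(8):876–877, 1971.

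Paul Turán. On an extremal problem in graph theory. *Matematikai és Fizikai Lapok*, 48:436–452, 1941. In Hungarian.

Lionel Weiss. A certain class of solutions to a moment problem. *Annals of Mathematical Statistics*, 27(3):851–853, 1956.

## A Proofs

### A.1 Rounding

*Proof of Lemma 2.* The terms of two positions on one level differ by less than $\ln r$. So $b$ orders at most the $\frac12(n^2-\sum_kn_k^2)$ pairs on different levels, which is the staircase's count. The staircase's values are the numbers $\ell_j\ln r$ in sorted order. Their minimum is $0$, and $\ell_j\ln r\le b_j-\min b$ for every $j$. Hence neither the range nor the load increases. □

### A.2 The certificate

*Proof of Lemma 3. The threshold.* For $u\ge r$ put

$$\psi(u)=\sum_{k\ge0}\Big(1-\frac{r^k}u\Big)_+(r^k-M).$$

The sum is finite on bounded intervals, so $\psi$ is continuous, and $\psi(r)=(1-1/r)(1-M)\le0$. Only the finitely many terms with $r^k<M$ can be negative, and each is at least $-M$. As $u\to\infty$ the $k$-th term tends to $r^k-M$, which is unbounded in $k$. So $\psi(u)>0$ for large $u$, and $\psi$ has a root $\theta\ge r$. Multiplying $\psi(\theta)=0$ by $\theta/Z$ gives $\sum_kg_kr^k=M$.

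*The square.* For every admissible $f$,

$$\sum_kf_kg_k\ \ge\ \sum_kf_k\,\frac{\theta-r^k}Z\ \ge\ \frac{\theta-M}Z .$$

Both steps are equalities when $f=g$. Thus $\sum_kg_k^2=(\theta-M)/Z$ and $\sum_k(f_k-g_k)g_k\ge0$. Summing $f_k^2=g_k^2+(f_k-g_k)^2+2(f_k-g_k)g_k$ over $k$ gives (2). □

### A.3 The price of order

*Proof of Theorem 1. Part (a).* By Lemma 2 it suffices to minimize $\sum_{k=0}^Kn_k^2$ over block sizes with sum $n$. With $q=\lfloor n/(K+1)\rfloor$, this quantity differs by a constant from

$$\sum_{k=0}^K(n_k-q)(n_k-q-1).$$

Each summand is a product of consecutive integers, so it is nonnegative, and all of them vanish when the blocks are as even as possible. That staircase, with its larger blocks first, has range at most $K\ln r\le B$ and orders $t(n,K+1)$ pairs. Its shares tend to $1/(K+1)$, so by (1) its ordered fraction tends to $K/(K+1)$. Finally, $K/(K+1)\ge\phi$ forces the integer $K$ to be at least $\lceil\phi/(1-\phi)\rceil$, and $B\ge K\ln r$.

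*Part (b).* Put $x=\ln r/\lambda$. Positions $s,s'$ form an ordered pair when $|s-s'|\ge x$. In the unit square this region consists of two right triangles with legs $(1-x)_+$, of total area $(1-x)_+^2$. As $x\to0$, the unordered fraction is $2x-x^2\sim2x$. By (a), the staircase leaves $1/(\lfloor1/x\rfloor+1)\sim x$.

*Part (c).* Position $p$ is retrievable when $e^{\tau c_t+b_p}\ge m\sum_je^{b_j}$. The hardest case is $b_p=\min b$, where this reads $\operatorname{load}(b)\le e^\Delta$. The load is at least $1$, with equality only for constant $b$. So the constraint can be met exactly when $\Delta\ge0$, and at $\Delta=0$ no pair is ordered.

Apply Lemma 3 with $M=e^\Delta$. By (2), the unique maximizer is $g$. It has the stated form, with $\mu=\theta/Z$ and $\nu=1/Z$, and $F^*(\Delta)=1-\sum_kg_k^2<1$.

For the upper bound, let $b$ have load at most $M$, ordered fraction $\phi$ and level shares $f$. Lemma 2 and (1) give $\sum_kf_kr^k\le M$ and, with (2),

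$$\phi\ \le\ \frac n{n-1}\Big(1-\sum_kf_k^2\Big)\ \le\ \frac n{n-1}\Big(F^*(\Delta)-\sum_k(f_k-g_k)^2\Big). \tag{3}$$

For the lower bound, let $h$ be the number of nonzero $g_k$. Take $n_k=\lfloor ng_k\rfloor$ for $k\ge1$, and put the remaining positions in block $0$. The shares $f$ of this staircase arise from $g$ by moving mass at most $(h-1)/n$ to the cheapest block. So its load is at most $M$, and $f\to g$ as $n\to\infty$. Since only the zeroth share increases, (1) shows that its ordered fraction is at least

$$1-\sum_kf_k^2\ \ge\ F^*(\Delta)-(f_0^2-g_0^2)\ \ge\ F^*(\Delta)-\frac{2(h-1)}n. \tag{4}$$

The number $h$ does not depend on $n$, so (3) and (4) give $F_n(\Delta)\to F^*(\Delta)$.

*Part (d).* Of two identical writes, a timestamp comparison returns the later, and overwriting retains only the later. In both cases their weights are $1$ and $0$, so the pair is ordered for every $r$. Neither mechanism changes the logits, so the load stays at $1$. □

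*Proof of Corollary 4.* The value of $F^*(\Delta)$ comes from $\sum_kg_k^2=(\theta-M)/Z$ in Lemma 3. The bounds on $F_n(\Delta)$ are (3) and (4), and the last inequality is (3) rearranged. □
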